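# How Many Gaussians Does Bayesian MIMO System Identification Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical forms make the posterior of a single-input single-output linear system asymptotically Gaussian. We determine how far this extends, uniformly over compact sets of systems, to $m$ inputs and $p$ outputs. We assume a known order $n$, persistently exciting inputs, Gaussian measurement noise and no process noise. Let $r=\min(m,p)$. We construct a compact family of stable, well-conditioned systems with the following property. For every prior on state-space realizations whose induced support contains the family, the worst-case total variation distance from the posterior to mixtures of $k$ log-concave laws is asymptotically at least $1-k/(K+1)$. Here $K=\lfloor n/2\rfloor\lfloor (r-1)/2\rfloor$ for real systems and $K=n(r-1)$ for complex systems. For complex systems, a hybrid prior attains this error with Gaussian mixtures for every $k\le K+1$. For real systems with $n\ge2$ and $r\ge3$, the same construction shows that the optimal number of components is of order $nr$.

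## 1. Introduction

The matrices $(A,B,C,D)$ of a minimal linear time-invariant system are determined by its input-output behavior only up to a change of state basis. Bryutkin, Levine, Urteaga and Marzouk [1] remove this ambiguity by placing the prior on a canonical form. For single-input single-output (SISO) systems they obtain a Bernstein–von Mises (BvM) theorem, which justifies replacing the posterior by one Gaussian. For multi-input multi-output (MIMO) systems, they suggest either fixing one form or combining several in a hybrid scheme.

We ask what the best such scheme can achieve. A canonical form, a randomized choice among forms, and a penalty favoring some bases all amount to priors on $(A,B,C,D)$. We therefore optimize over priors, and count the Gaussian components needed to describe the posterior.

The closest earlier result is Hazewinkel's theorem that no continuous canonical form exists when $m,p\ge2$ [2]. Delchamps [3] used the topology of spaces of systems to study critical points of identification criteria. The standard remedy is an atlas of overlapping forms [4, 5]. In machine learning, Dym, Lawrence and Siegel [6] proved that continuous canonicalization of point clouds is impossible for several groups, and bounded the size of weighted substitutes.

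These results do not count posterior components, and neither would a lower bound on the size of an atlas. Components can split, merge and be permuted as the system varies, and they can stretch along the set of equivalent realizations. Splitting and merging are the subject of the distributional category of Dranishnikov and Jauhari [7]; see also [8]. They show that rational cup-length remains a lower bound, whereas mod 2 obstructions can disappear. Our Lemma A.1 is a differential-form version of their bound. The step from a largest probability to a short list of outcomes also appears in work on replicable learning [9]. Our main task is to turn an approximation in total variation, by arbitrarily shaped components, into an object to which such topology applies.

### 1.1. Contributions and outline

All statistical statements concern the model of Section 2.

- **A lower bound over priors.** If the prior gives positive mass near every system of an explicit family, then $k$ log-concave components leave worst-case error at least $1-k/(K+1)-o(1)$ (Theorem 5.1). For real systems of order 20 with five inputs and five outputs, any single Gaussian has worst-case error at least $20/21-o(1)$.
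- **A mixture BvM theorem.** A hybrid prior needs at most $n(r-1)+1$ Gaussians (Theorem 5.2). This gives the exact optimal error for complex systems. For real systems with $n\ge2$ and $r\ge3$, it gives the optimal order of the number of components (Corollary 5.3).
- **Failure on average over the noise.** For priors inducing a continuous positive density near the family, the expected distance to the nearest log-concave law is at least $1-(K+1)^{-1/6}-o(1)$ at the worst true system (Theorem 5.4).

Section 3 develops the obstruction, Section 4 constructs the hybrid prior, and Section 5 states the posterior results. Proofs are in the appendices.

## 2. Bayesian inference of MIMO systems

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We observe
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad 0\le t\le T,$$
where $x_0=0$, $x_t\in\mathbb F^n$, $u_t\in\mathbb F^m$ and $y_t\in\mathbb F^p$. We abbreviate this as $y=Y_T(\Theta)+z$. The parameter $\Theta=(A,B,C,D)$ ranges over a vector space $\mathbf\Theta$ of real dimension $d$.

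**Notation and conventions.** Complex spaces are treated as real Euclidean spaces for norms, inner products and probability. The dimensions are fixed as $T\to\infty$. Set
$$r=\min(m,p),\qquad N=n(r-1),\qquad K=\begin{cases}\lfloor n/2\rfloor\lfloor (r-1)/2\rfloor,&\mathbb F=\mathbb R,\\ N,&\mathbb F=\mathbb C.\end{cases}$$
The *overlap* $\|\mu\wedge\nu\|$ is the mass of the minimum of two measures. For probability measures it equals $1-\mathrm{TV}(\mu,\nu)$. An *ellipsoid* $E$ is an injective affine image of a closed unit ball of any dimension from $0$ to $d$. Its uniform law is $\sigma_E$, and $RE$ is its dilation by $R$ about its center.

**Assumption 1 (Gaussian noise and persistent excitation).** The vector $z$ is standard Gaussian. The input is deterministic, with $u_t=0$ for $t<0$. For the stacked vectors $\bar u_t=(u_t,\dots,u_{t-2n})$, the eigenvalues of $T^{-1}\sum_{t=0}^T\bar u_t\bar u_t^*$ stay in a compact subset of $(0,\infty)$ for large $T$.

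This assumption is in force throughout. Write $G_\Theta$ for the transfer function and $\mathcal O(\Theta)$ for the observability matrix. The Markov parameters and the Hankel matrix are
$$M(\Theta)=(D,CB,\dots,CA^{2n-1}B),\qquad H(\Theta)=\mathcal O(\Theta)\,[B\ \ AB\ \cdots\ A^{n-1}B].$$
Since $M$, $H$ and $Y_T$ depend only on $G_\Theta$, we also apply them to transfer functions. Let $\mathcal M$ be the set of transfer functions with a stable minimal realization of order $n$.

We use the following standard facts of realization theory [2, 10].

- $M(\Theta)$ determines $G_\Theta$, and $\Theta$ is minimal exactly when $H(\Theta)$ has rank $n$.
- Minimal realizations of one transfer function are similar.
- Near any $G\in\mathcal M$, the Ho–Kalman formulas give a realization as a smooth function of $M$. Thus $M$ embeds $\mathcal M$ as a smooth manifold, of real dimension $q$ say, and $\Theta$ is stable and minimal whenever $M(\Theta)$ is close enough to $M(G)$.

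For a Borel probability $\Pi$ on $\mathbf\Theta$, let $\Pi_{G,z}$ be the posterior given $y=Y_T(G)+z$:
$$\Pi_{G,z}(d\Theta)\propto \exp\big(\langle z,v\rangle-\tfrac12|v|^2\big)\,\Pi(d\Theta),\qquad v=Y_T(\Theta)-Y_T(G).\tag{2.1}$$

**Definition 2.1 (Covering and regular priors).** Let $\mathcal K\subset\mathcal M$ be compact. A prior *covers* $\mathcal K$ if $\Pi\{|M(\Theta)-M(G)|<\delta\}>0$ for all $G\in\mathcal K$ and $\delta>0$. It is *regular near* $\mathcal K$ if the law of $G_\Theta$ has a continuous positive density on a neighborhood of $\mathcal K$ in $\mathcal M$.

Neither condition restricts how the prior chooses the state basis.

**Definition 2.2 (Mixture error).** Let $e_k(\mu)$ be the total variation distance from $\mu$ to the set of mixtures of at most $k$ log-concave laws on $\mathbf\Theta$. Define $e_k^{\rm G}(\mu)\ge e_k(\mu)$ in the same way with Gaussian components. Each component may be supported on its own affine subspace.

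The last convention includes Gaussians in the free entries of a controller or echelon form.

**Definition 2.3 (Typical noise).** Let $\mathcal V_T$ consist of the sequences $v\in(\mathbb F^p)^{T+1}$ that satisfy $a*v=b*u$ on $[0,T]$ for a scalar polynomial $a\ne0$ and a matrix polynomial $b$, both of degree at most $3n$. Here $*$ is causal convolution with the coefficients. Put
$$\mathcal Z_T=\{z:\ |\langle z,v\rangle|\le|v|\log T\ \text{ for all }v\in\mathcal V_T\}.$$

**Lemma 2.4 (Noise is typical).** *We have $0\in\mathcal Z_T$ and $\mathbb P(z\in\mathcal Z_T)\to1$.*

The proof is in Appendix A.1.

## 3. Topological limits on choosing a state basis

**Definition 3.1 (Test family).** Let $\rho=2^{-1/(2n)}$. For each root $\lambda$ of $\lambda^n=-\rho^n$, choose a complex line $\ell_\lambda\subset\mathbb C^r$, with orthogonal projector $P_\lambda$. If $\mathbb F=\mathbb R$, require $\ell_{\bar\lambda}=\overline{\ell_\lambda}$, and fix $\ell_{-\rho}$ to be the first coordinate axis when $n$ is odd. These choices form the manifold $X=(\mathbb{CP}^{r-1})^h$, with $h=\lfloor n/2\rfloor$ over $\mathbb R$ and $h=n$ over $\mathbb C$. For $x\in X$, define
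$$G_x(\zeta)=\sum_\lambda\frac{P_\lambda}{\zeta-\lambda},$$
padded with zeros to size $p\times m$. Let $\mathcal F=\{G_x:x\in X\}$.

**Lemma 3.2 (Conditioning and topology).** *Each $G_x$ belongs to $\mathcal M$, and its Hankel singular values lie in $[n,2n]$. The column spaces $\mathcal E_x$ of $H(G_x)$ form a smooth vector bundle $\mathcal E$ on $X$. Let $\omega$ be a closed form representing its first Pontryagin class if $\mathbb F=\mathbb R$, and its first Chern class if $\mathbb F=\mathbb C$. Then $\omega^K$ is not exact.*

The proof is in Appendix A.2. The singular value bound shows that the obstruction below is not caused by weak controllability or observability.

The next proposition is the core of the paper. It involves no likelihood or prior.

**Proposition 3.3 (No dominant component).** *Suppose $K\ge1$. For all $\varepsilon\in(0,1)$ and $L\ge1$ there is $\delta>0$ with the following property. Let $(\mu_x)_{x\in X}$ be probability measures on $\mathbf\Theta$, continuous in total variation, such that*
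$$\mu_x\{\Theta:|M(\Theta)-M(G_x)|\le\delta\}\ge1-\varepsilon\qquad\text{for all }x.\tag{3.1}$$

*(a) For some $x$, every ellipsoid $E$ satisfies $\|\mu_x\wedge L\sigma_E\|\le\frac1{K+1}+\varepsilon$.*

*(b) For some $x$, every ball of radius $\delta$ centered in $\{|\Theta|\le L\}$ has $\mu_x$-mass at most $\frac1{K+1}+\varepsilon$.*

If (a) failed, the heavy ellipsoids at each $x$ would form at most $K$ clusters. Because $M$ is polynomial, the convex hull of each cluster would consist of approximate realizations of $G_x$. Averaging within clusters would then give a smooth choice of at most $K$ bases of $\mathcal E_x$, which $\omega^K$ forbids. Appendix A.3 gives the proof.

## 4. Prior specification

To keep Gaussians Gaussian in $\mathbf\Theta$, we need local forms that are affine subspaces. We obtain them from Stein equations, a device used for charts of lossless systems in [5]. We describe the case $m\le p$; the other case follows by transposing the system.

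**Lemma 4.1 (Affine local forms).** *There are real matrices $U_0,\dots,U_N$ of size $m\times n$ and strictly upper triangular real matrices $W_0,\dots,W_N$ such that the affine spaces*
$$\mathbf\Theta_j=\{(A,B,C,D):AW_j+BU_j=I\}$$
*have the following properties. The sets $V_j$ of systems in $\mathcal M$ with a realization in $\mathbf\Theta_j$ form an open cover of $\mathcal M$. That realization $\varphi_j(G)$ is unique, and $\varphi_j$ is a diffeomorphism from $V_j$ onto an open subset of $\mathbf\Theta_j$.*

This auxiliary fact is proved by a dimension count in Appendix A.4.

**Definition 4.2 (Hybrid prior).** Fix a continuous positive probability density on $\mathcal M$ and a continuous partition of unity $(\psi_j)_{j=0}^N$ with $\operatorname{supp}\psi_j\subset V_j$. Draw $G$ from the density, draw $j$ with probability $\psi_j(G)$, and set $\Theta=\varphi_j(G)$.

The randomization leaves the prior and posterior of every basis-invariant quantity unchanged.

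## 5. Posterior asymptotics: a mixture Bernstein–von Mises theorem

**Theorem 5.1 (Lower bound).** *Suppose $K\ge1$ and $\Pi$ covers $\mathcal F$.*

*(a) For every $k\ge1$,*
$$\liminf_{T\to\infty}\ \inf_{z\in\mathcal Z_T}\ \sup_{G\in\mathcal F}\ e_k(\Pi_{G,z})\ \ge\ 1-\frac{k}{K+1}.$$

*(b) For all $\varepsilon\in(0,1)$ and $L\ge1$ there is $\delta>0$, independent of $\Pi$, such that the following holds for large $T$. For every $z\in\mathcal Z_T$ there is $G\in\mathcal F$ for which $\Pi_{G,z}$ gives mass at most $\frac1{K+1}+\varepsilon$ to every ball of radius $\delta$ centered in $\{|\Theta|\le L\}$.*

Part (b) shows that the failure is visible at a scale that does not shrink with $T$.

**Theorem 5.2 (Mixture BvM).** *Let $\Pi$ be a hybrid prior and let $\mathcal K\subset\mathcal M$ be compact. For $G\in V_j$, let $J_j$ be the derivative of $Y_T|_{\mathbf\Theta_j}$ at $\varphi_j(G)$, in orthonormal real coordinates. Define a Gaussian law on $\mathbf\Theta_j$ by*
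$$\gamma_j=\mathcal N\big(\varphi_j(G)+(J_j^\top J_j)^{-1}J_j^\top z,\ (J_j^\top J_j)^{-1}\big).$$
*Then, uniformly over $G\in\mathcal K$ and $z\in\mathcal Z_T$,*
$$\mathrm{TV}\Big(\Pi_{G,z},\sum_{j:\,\psi_j(G)>0}\psi_j(G)\gamma_j\Big)\to0.$$
*Consequently $e_k^{\rm G}(\Pi_{G,z})\le1-\frac k{N+1}+o(1)$, uniformly, for $1\le k\le N+1$.*

When $r=1$ there is one Gaussian, as in the SISO theorem of [1]. Combining the two theorems gives the following.

**Corollary 5.3 (Optimal error and number of components).** *Let $\mathcal K$ be compact, with $\mathcal F\subset\mathcal K\subset\mathcal M$. Over $\mathbb C$, for every $k\ge1$,*
$$\min_{\Pi\text{ covering }\mathcal K}\ \limsup_{T\to\infty}\ \sup_{G\in\mathcal K,\ z\in\mathcal Z_T}e_k(\Pi_{G,z})=\Big(1-\frac{k}{n(r-1)+1}\Big)_+.$$
*Over $\mathbb R$, with $n\ge2$ and $r\ge3$, the least $k$ for which some covering prior makes this worst-case error tend to zero lies between $K+1$ and $N+1\le9K+1$. Both statements also hold for $e_k^{\rm G}$.*

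In Theorem 5.1 the unfavorable system may depend on the noise. For regular priors it can be chosen before the noise is drawn.

**Theorem 5.4 (Expected error).** *Suppose $K\ge1$ and $\Pi$ is regular near $\mathcal F$. Put*
$$\mathcal R_k=\liminf_{T\to\infty}\ \sup_{G\in\mathcal F}\ \mathbb E_z\,e_k(\Pi_{G,z}).$$
*Then (a) $\mathcal R_k>0$ for $1\le k\le K$, and (b) $\mathcal R_k\ge1-\sqrt k\,(K+1)^{-1/6}$ for all $k\ge1$.*

For regular priors, the component counts in Corollary 5.3 therefore also hold for uniform convergence in probability. The three theorems are proved in Appendix B.

## 6. Conclusions and future work

**Summary of contributions.** For real systems with $n\ge2$ and $r\ge3$, no choice of state basis gives a uniform Gaussian approximation of the posterior. The best hybrid scheme needs on the order of $nr$ components. For complex systems the number is exactly $n(r-1)+1$, and each missing component costs $1/(n(r-1)+1)$ in total variation.

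**Limitations.** The lower bounds concern uniform approximation, and the unfavorable system may change with $T$. They are compatible with a pointwise BvM theorem at generic systems, and they do not affect basis-invariant quantities. The posterior theorems exclude process noise, although Proposition 3.3 does not depend on the noise model.

**Extensions and future work.** We have not determined the real constant: the ratio of our two bounds tends to four as $n,r\to\infty$. Our real lower bound is vacuous when $n=1$ or $r=2$. It would be interesting to know whether the number of components stays bounded for real systems with two inputs.

## References

1. A. Bryutkin, M. E. Levine, I. Urteaga, Y. Marzouk, *Canonical Bayesian linear system identification*, arXiv:2507.11535.
2. M. Hazewinkel, *Moduli and canonical forms for linear dynamical systems II: the topological case*, Math. Systems Theory 10 (1977).
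3. D. F. Delchamps, *Global structure of families of multivariable linear systems with an application to identification*, Math. Systems Theory 18 (1985).
4. B. Hanzon, M. Olivi, R. Peeters, *Balanced realizations of discrete-time stable all-pass systems and the tangential Schur algorithm*, arXiv:1012.3272.
5. J.-P. Marmorat, M. Olivi, *Nudelman interpolation, parametrizations of lossless functions and balanced realizations*, Automatica 43 (2007).
6. N. Dym, H. Lawrence, J. W. Siegel, *Equivariant frames and the impossibility of continuous canonicalization*, ICML 2024.
7. A. Dranishnikov, E. Jauhari, *Distributional topological complexity and LS-category*, arXiv:2401.04272.
8. B. Knudsen, S. Weinberger, *Analog category and complexity*, SIAM J. Appl. Algebra Geom. 8 (2024).
9. Z. Chase, S. Moran, A. Yehudayoff, *Stability and replicability in learning*, FOCS 2023.
10. T. Kailath, *Linear Systems*, Prentice-Hall, 1980.
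11. J. Milnor, J. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.
12. Yu. Brudnyi, M. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv. 7 (1973).
13. L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).
14. E. Nelson, *The free Markoff field*, J. Funct. Anal. 12 (1973).

## Appendix A. Proofs for Sections 2–4

### A.1. Proof of Lemma 2.4

Clearly $0\in\mathcal Z_T$. Normalize $a$ to have coefficient norm $|a|_1=1$, and let $R_av=((a*v)_t)_{3n\le t\le T}$. Factor over $\mathbb C$:
$$a(s)=c\prod_{i=1}^{3n}(\alpha_i+\beta_is),\qquad\max(|\alpha_i|,|\beta_i|)=1.$$
Then $|c|\ge2^{-3n}$. Each factor acts by a first-order recursion, which we solve forward if $|\alpha_i|=1$ and backward otherwise. This gives a right inverse with entries of modulus at most one, and norm at most $T$. So $R_a$ is onto and its pseudoinverse satisfies $\|R_a^+\|\le(2T)^{3n}$.

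Let $V_a$ be the space of $v$ with $R_av=((b*u)_t)_{3n\le t\le T}$ for some $b$ of degree at most $3n$. Its dimension is bounded independently of $T$ and $a$, and $\mathcal V_T\subset\bigcup_aV_a$.

Take a net of the normalized polynomials with mesh $T^{-1}(2T)^{-3n}$ and size $T^{O(1)}$. For a unit vector $v\in V_a$ and a nearest net point $a'$, the vector
$$v'=v-R_{a'}^+(R_{a'}-R_a)v$$
lies in $V_{a'}$ and satisfies $|v-v'|\le1/T$. Hence $|\langle z,v\rangle|\le2|\operatorname{proj}_{V_{a'}}z|+|z|/T$.

By Gaussian tails and a union bound, with probability tending to one all these projections have norm at most $\frac13\log T$, and $|z|\le T$. The claim follows. ∎

### A.2. Proof of Lemma 3.2

Choose unit vectors $v_\lambda\in\ell_\lambda$. Up to padding, $G_x$ has the complex realization with $A=\operatorname{diag}(\lambda)$, rows of $B$ equal to $v_\lambda^*$, and $C=B^*$. Its controllability Gramian is the entrywise product of the Gram matrix $(v_\lambda^*v_\mu)$ with
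$$\Big(\frac1{1-\lambda\bar\mu}\Big)_{\lambda,\mu}=2\sum_{j=0}^{n-1}f_jf_j^*,\qquad f_j=(\lambda^j)_\lambda.$$
The $f_j$ are orthogonal, with $|f_j|^2=n\rho^{2j}$, so this matrix lies between $nI$ and $2nI$. The Gram matrix is positive semidefinite with unit diagonal. By the Schur product theorem, the Gramian also lies between $nI$ and $2nI$. The same argument applies to the observability Gramian. This proves minimality and the singular value bound. If $\mathbb F=\mathbb R$, then $G_x$ is real and so has a real minimal realization.

The smooth family $H(G_x)$ has constant rank $n$, so $\mathcal E$ is a smooth bundle. The map
$$(w_\lambda)\mapsto\sum_\lambda(w_\lambda,\lambda w_\lambda,\dots,\lambda^{n-1}w_\lambda)$$
identifies $\bigoplus_\lambda\ell_\lambda$ with the complex column space. Real vectors correspond to $w_{\bar\lambda}=\bar w_\lambda$. Thus $\mathcal E$ is the sum of the $h$ tautological line bundles. Over $\mathbb R$ these are regarded as real plane bundles, and a trivial line is added when $n$ is odd.

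We have $H^*(X;\mathbb R)=\mathbb R[t_1,\dots,t_h]/(t_1^r,\dots,t_h^r)$, where $t_i$ is the first Chern class of the $i$th tautological bundle. The Whitney formula [11] gives $[\omega]=\sum t_i$ over $\mathbb C$ and $[\omega]=\sum t_i^2$ over $\mathbb R$. The $K$th power contains $\prod t_i^{r-1}$, respectively $\prod t_i^{2\lfloor(r-1)/2\rfloor}$, with a positive coefficient. ∎

### A.3. Proof of Proposition 3.3

A *frame* over an open subset of $X$ is a smooth choice of ordered basis of $\mathcal E_x$.

**Lemma A.1.** *Suppose $K\ge1$. Let $(\phi_i)$ be a finite smooth partition of unity on $X$, and let $s_i$ be a frame near $\operatorname{supp}\phi_i$. Then at some $x$, the frames $s_i$ with $x\in\operatorname{supp}\phi_i$ have at least $K+1$ distinct germs.*

*Proof.* The pullback of $\mathcal E$ to its frame bundle is trivial, so the pullback of $\omega$ equals $\mathrm d\alpha$ for some form $\alpha$. Put $\beta_i=s_i^*\alpha$, so that $\mathrm d\beta_i=\omega$. The form
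$$\Omega=\omega-\mathrm d\sum_i\phi_i\beta_i=-\sum_i\mathrm d\phi_i\wedge\beta_i$$
is cohomologous to $\omega$.

Suppose there are $k\le K$ germs at $x$. For the $a$th germ, let $\beta^{(a)}$ be the common form and $\Phi_a$ the sum of the corresponding $\phi_i$. Near $x$ we have $\sum_a\Phi_a=1$, so
$$\Omega=-\sum_{a=2}^k\mathrm d\Phi_a\wedge(\beta^{(a)}-\beta^{(1)}).$$
Every term of $\Omega^K$ repeats one of the one-forms $\mathrm d\Phi_a$, so $\Omega^K=0$ near $x$. If this held at every $x$, then $\omega^K$ would be exact, contradicting Lemma 3.2. ∎

**Lemma A.2.** *For $\eta\in(0,1]$, put $R(\eta)=(4d/\eta)^{2n+1}$.*

*(i) If $\sigma_E(S)\ge\eta$ and $f$ is a polynomial map of degree at most $2n+1$, then $\sup_E|f|\le R(\eta)\sup_S|f|$.*

*(ii) If $E_0,\dots,E_s$ are ellipsoids whose consecutive uniform laws have overlap at least $\eta$, then $E_s\subset R(\eta)^sE_0$.*

*Proof.* The Brudnyi–Ganzburg inequality [12] states that
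$$\sup_V|f|\le\big(4j\operatorname{vol}V/\operatorname{vol}S\big)^{\deg f}\sup_S|f|$$
for a convex body $V\subset\mathbb R^j$, a subset $S\subset V$ of positive measure, and a real polynomial $f$. Applying it to unit linear functionals of a polynomial map gives (i).

For (ii), note that $\sigma_{E_{i+1}}(E_i)\ge\eta$. By (i), $\sup_{E_s}|f|\le R(\eta)^s\sup_{E_0}|f|$ for every affine $f$. Taking all affine $f$ that vanish at the center of $E_0$ gives the inclusion. ∎

*Proof of Proposition 3.3.* Let $Q_x$ be the orthogonal projector onto $\mathcal E_x$. By compactness there is $\delta_1>0$ such that $Q_xH(\Theta)$ has rank $n$ whenever $|M(\Theta)-M(G_x)|\le\delta_1$. For such $\Theta$, the columns of $Q_x\mathcal O(\Theta)$ are a basis of $\mathcal E_x$. Set
$$\eta=\frac{\varepsilon}{L(K+1)},\qquad R=R(\eta),\qquad R'=R(R^{-2Kd}),$$
and take $\delta\le\delta_1/(RR')$.

Suppose (a) fails. Then finitely many open sets
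$$X_i=\Big\{x:\|\mu_x\wedge L\sigma_{E_i}\|>\tfrac1{K+1}+\varepsilon\Big\}$$
cover $X$. Call $i$ *active at $x$* if $x\in X_i$. Call $i$ and $j$ *adjacent* if $\|\sigma_{E_i}\wedge\sigma_{E_j}\|\ge\eta$.

*Step 1: there are at most $K$ clusters.* Take $K+1$ indices active at $x$. Let $f_i\in[0,1]$ be the density of $\mu_x\wedge L\sigma_{E_i}$ with respect to $\mu_x$. Integrating the inequality $\sum_if_i\le1+\sum_{i<j}\min(f_i,f_j)$ gives
$$(K+1)\varepsilon<L\sum_{i<j}\|\sigma_{E_i}\wedge\sigma_{E_j}\|.$$
So two of these indices are adjacent. The graph induced on any set of indices active at $x$ therefore has at most $K$ components. Its shortest paths have fewer than $2K$ edges, because alternate vertices of a shortest path are pairwise nonadjacent.

*Step 2: clusters lie in convex sets of approximate realizations.* Let $i$ be active at $x$. By (3.1), the set $\{|M-M(G_x)|\le\delta\}$ has $\sigma_{E_i}$-measure at least $1/(L(K+1))\ge\eta$. Since $M$ has degree $2n+1$, Lemma A.2(i) gives $|M-M(G_x)|\le R\delta$ on $E_i$.

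Put $\widehat E_i=R^{2K}E_i$. Then $\sigma_{\widehat E_i}(E_i)\ge R^{-2Kd}$, and a second application gives
$$|M-M(G_x)|\le RR'\delta\le\delta_1\quad\text{on }\widehat E_i.\tag{A.1}$$
By Step 1 and Lemma A.2(ii), $\widehat E_i$ contains every $E_j$ such that $j$ is joined to $i$ through indices active at $x$.

*Step 3: smooth representatives.* Choose a smooth partition of unity with $\operatorname{supp}\phi_i\subset X_i$. Choose smooth $\chi_i:X\to[0,1]$, supported in $X_i$ and equal to one on an open neighborhood $X_i'$ of $\operatorname{supp}\phi_i$.

For an index set $S$ and $i\in S$, let $c(S,i)$ be the center of $E_j$, where $j$ is the smallest index in the component of $i$ in the graph induced on $S$. For $x\in X_i'$, define
$$\Theta_i(x)=\sum_{S\ni i}\ \prod_{j\in S}\chi_j(x)\prod_{j\notin S}(1-\chi_j(x))\ c(S,i).$$
This is smooth in $x$. The weights sum to one because $\chi_i(x)=1$, and only sets of active indices have positive weight. By Step 2 and convexity, $\Theta_i(x)\in\widehat E_i$. By (A.1), $s_i(x)=Q_x\mathcal O(\Theta_i(x))$ is a frame on $X_i'$.

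Let $i$ and $j$ be adjacent. On $X_i'\cap X_j'$, every set $S$ of positive weight contains both, so $c(S,i)=c(S,j)$. Hence $s_i=s_j$ on this open set. By Step 1, at each $x$ the frames $s_i$ with $x\in\operatorname{supp}\phi_i$ have at most $K$ germs. This contradicts Lemma A.1 and proves (a).

Now suppose (b) fails. Use finitely many balls $E_i$ of the stated kind, with $X_i=\{x:\mu_x(E_i)>\frac1{K+1}+\varepsilon\}$, and call intersecting balls adjacent. Step 1 holds because $K+1$ active balls cannot be disjoint.

For Step 2, take $\widehat E_i=4KE_i$. An active ball meets $\{|M-M(G_x)|\le\delta\}$, and $M$ is Lipschitz on $\{|\Theta|\le L+4K\}$. So (A.1) holds once $\delta\le1$ is small enough, depending only on $L$ and the dimensions. Step 3 is unchanged. ∎

### A.4. Proof of Lemma 4.1

Let $\mathcal W$ be the complex vector space of pairs $(W,U)$ with $W$ strictly upper triangular, and let $w=\dim\mathcal W$. Since $W$ is nilpotent, the equation $S=ASW+BU$ has the unique solution
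$$S(A,B;W,U)=\sum_{i=0}^{n-1}A^iBUW^i.$$
Replacing $(A,B)$ by $(P^{-1}AP,P^{-1}B)$ replaces $S$ by $P^{-1}S$. Also, $S=I$ exactly when $AW+BU=I$. So a similarity class meets this affine space exactly when $\det S\ne0$. It then does so at the unique point given by $P=S$, which depends smoothly on the system. Only the covering property remains to be proved.

*Each pair lies in some chart.* A controllable pair has a basis $s_1,\dots,s_n$ in which each $s_j$ is either a column of $B$ or equals $As_{j-1}$. To build it, extend the Krylov chain of each column in turn until it becomes dependent on the vectors already chosen. The matrix $[s_1\cdots s_n]$ solves $S=ASW+BU$ for some $(W,U)\in\mathcal W$. Hence $\det S(A,B;\cdot)$ is a nonzero polynomial on $\mathcal W$.

*Covering nilpotent pairs.* Complex nilpotent matrices form a variety of dimension $n^2-n$. So controllable pairs with $A$ nilpotent form a variety of dimension $n^2+N$. Consider such pairs together with $N+1$ points of $\mathcal W$ at all of which $\det S$ vanishes. This incidence variety has dimension at most
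$$n^2+N+(N+1)(w-1)=n^2+(N+1)w-1.$$
The group $\mathrm{GL}_n(\mathbb C)$ acts freely on controllable pairs and preserves the fibers of the projection to $\mathcal W^{N+1}$. The image of this projection therefore has dimension at most $(N+1)w-1$. Choose a real tuple $(W_j,U_j)_{j=0}^N$ outside its Zariski closure. Its charts cover all controllable pairs with $A$ nilpotent.

*Covering stable pairs.* We claim that $(\epsilon W_j,U_j)_{j=0}^N$ covers all stable controllable pairs for small $\epsilon>0$. Note that $S(A,B;\epsilon W,U)=S(\epsilon A,B;W,U)$. If the claim fails, there are controllable pairs $(A_l,B_l)$, with spectral radius tending to zero, at which all the determinants $\det S(\cdot\,;W_j,U_j)$ vanish.

Change basis so that each controllability Gramian is the identity, that is, $A_lA_l^*+B_lB_l^*=I$. A subsequence converges to a pair with $A$ nilpotent and $\sum_{i<n}A^iBB^*A^{*i}=I$. This pair is controllable and all the determinants vanish at it, a contradiction. Renaming $\epsilon W_j$ as $W_j$ completes the proof. ∎

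## Appendix B. Proofs for Section 5

### B.1. Likelihood estimates

Write $v=Y_T(\Theta)-Y_T(G)$ and $\Delta=|M(\Theta)-M(G)|$. Implied constants are uniform for large $T$ and for $G$ in a given compact subset of $\mathcal M$.

In the variable $s=1/\zeta$, write $G_\Theta=b_\Theta/a_\Theta$, where $a_\Theta(s)=\det(I-sA)$ and $\deg b_\Theta\le n$. On $[0,T]$,
$$(a_Ga_\Theta)*v=f*u,\qquad f=a_Gb_\Theta-a_\Theta b_G.\tag{B.1}$$
In particular $v\in\mathcal V_T$.

**Lemma B.1.** *(i) For small $\Delta$, we have $|v|\lesssim\sqrt T\Delta$. (ii) If $\Theta$ is stable or $G\in\mathcal F$, then $|v|\gtrsim\sqrt T\min(1,\Delta)$.*

*Proof.* Near a stable minimal system, the impulse response is a smooth $\ell^1$-valued function of $M$. Young's convolution inequality and Assumption 1 give (i).

For (ii), put $\gamma=|v|/\sqrt T$. By (B.1) and Assumption 1, $|f|\lesssim|a_\Theta|\gamma$. The vector $M(\Theta)-M(G)$ lists the first $2n+1$ Taylor coefficients of $f/(a_Ga_\Theta)$, whose denominator has constant term one. So $\Delta\lesssim\gamma$ whenever $a_\Theta$ is bounded. This covers stable $\Theta$.

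Let $G\in\mathcal F$. Then $a_G$ has $n$ distinct roots, and $b_G$ is nonzero at each. So the map $(a,b)\mapsto a_Gb-ab_G$, on polynomials of degree at most $n$, has kernel spanned by $(a_G,b_G)$. By compactness of $\mathcal F$, there is a scalar $t$ with
$$|(a_\Theta,b_\Theta)-t(a_G,b_G)|\lesssim|f|\lesssim|a_\Theta|\gamma.$$
Comparing constant terms gives $|t-1|\lesssim|a_\Theta|\gamma$, and hence $|a_\Theta-a_G|\lesssim|a_\Theta|\gamma$. Thus $a_\Theta$ is bounded when $\gamma$ is below a fixed positive constant. For larger $\gamma$, (ii) is immediate. ∎

**Lemma B.2 (Consistency).** *If $\Pi$ covers $\mathcal F$, then $\Pi_{G,z}\{\Delta>\delta\}\to0$ for each $\delta>0$, uniformly over $G\in\mathcal F$ and $z\in\mathcal Z_T$.*

*Proof.* The exponent in (2.1) is within $|v|\log T$ of $-|v|^2/2$. By Lemma B.1(ii), it is at most $-cT$ on $\{\Delta>\delta\}$, for some $c>0$. By Lemma B.1(i), it is at least $-cT/2$ on $\{\Delta<\delta'\}$, for a small fixed $\delta'$. By compactness, the prior mass of the latter set is bounded below uniformly in $G$. ∎

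**Lemma B.3 (BvM in one chart).** *Let $\mathcal K\subset V_j$ be compact and let $\Pi$ be regular near $\mathcal K$. Suppose that $\Pi$ is carried by stable realizations, or that $\mathcal K\subset\mathcal F$. Then, uniformly over $G\in\mathcal K$ and $z\in\mathcal Z_T$, the posterior of $G_\Theta$ concentrates at $G$, and that of $\varphi_j(G_\Theta)$ is within $o(1)$ of $\gamma_j$ in total variation.*

*Proof.* Write $J=J_j$ and, for $G_\Theta$ near $G$, $\xi=\varphi_j(G_\Theta)-\varphi_j(G)$. On a uniform neighborhood,
$$|\xi|\asymp\Delta,\qquad|v-J\xi|\lesssim\sqrt T|\xi|^2,\qquad|J\xi|\asymp\sqrt T|\xi|.$$
The second estimate uses smoothness of the impulse response in $\ell^1$. The third follows by letting $\xi\to0$ in Lemma B.1. Both $J\xi$ and $v-J\xi$ belong to $\mathcal V_T$, with denominators $a_G^2$ and $a_\Theta a_G^2$.

Integrating over $|\xi|\le T^{-1/2}$ shows that the normalizing constant in (2.1) is at least $T^{-O(1)}$. Where $|v|>4\log T$, the exponent is at most $-4\log^2T$, so this region has vanishing posterior mass. By Lemma B.1(ii), the posterior concentrates on the ball $|\xi|\le T^{-1/2}\log^2T$.

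On this ball, the prior density of $\xi$ is constant up to a factor $1+o(1)$, and the exponent equals
$$\langle z,J\xi\rangle-\tfrac12|J\xi|^2+O(T^{-1/2}\log^6T).$$
The projection of $z$ onto the range of $J$ has norm at most $\log T$, so $\gamma_j$ also gives the ball mass $1-o(1)$. Normalizing proves the claim. ∎

**Lemma B.4.** *For each $\varepsilon>0$ there is $L_0\ge1$ such that every log-concave law $g$ on $\mathbf\Theta$ admits an ellipsoid $E$ with $g(E^c)\le\varepsilon$ and $g\le L_0\sigma_E$ on $E$.*

*Proof.* Point masses are trivial. Otherwise, choose coordinates on the affine hull of the support in which $g$ has mean zero and identity covariance. Such a log-concave density is bounded by a constant depending only on the dimension [13, Theorem 5.14]. Take the centered ball of radius $\sqrt{d/\varepsilon}$ and apply Markov's inequality. ∎

### B.2. Proof of Theorem 5.1

Fix $\varepsilon$. Take $L=L_0$ for part (a), or the given $L$ for part (b), and let $\delta$ be as in Proposition 3.3.

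For fixed $T$ and $z$, put $\mu_x=\Pi_{G_x,z}$. The likelihood $\exp(-|y-Y_T(\Theta)|^2/2)$ is positive, bounded by one and continuous in $y$. By dominated convergence, $x\mapsto\mu_x$ is continuous in total variation. Lemma B.2 gives (3.1) for all large $T$ and all $z\in\mathcal Z_T$. Part (b) is now Proposition 3.3(b).

For (a), take $x$ from Proposition 3.3(a). By Lemma B.4, $\|\mu_x\wedge g\|\le\frac1{K+1}+2\varepsilon$ for every log-concave $g$. For any mixture,
$$\Big\|\mu_x\wedge\sum_{i=1}^kw_ig_i\Big\|\le\sum_{i=1}^k\|\mu_x\wedge g_i\|\le\frac k{K+1}+2k\varepsilon.$$
Let $\varepsilon\to0$. ∎

### B.3. Proof of Theorem 5.2

Let $P$ be the posterior of $G_\Theta$. The likelihood depends only on the transfer function, so
$$\Pi_{G,z}=\sum_j(\varphi_j)_\#(\psi_jP).$$
Apply Lemma B.3 to the compact sets $\mathcal K\cap\operatorname{supp}\psi_j$, which cover $\mathcal K$. Since $P$ concentrates uniformly at $G$, we may replace $\psi_jP$ by $\psi_j(G)P$ at cost $o(1)$. Whenever $\psi_j(G)>0$, the same lemma replaces $(\varphi_j)_\#P$ by $\gamma_j$.

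The $k$ largest weights sum to at least $k/(N+1)$. Keeping these components and renormalizing gives the last assertion. ∎

### B.4. Proof of Theorem 5.4

For $G\in\mathcal F$, choose $j$ with $G\in\operatorname{supp}\psi_j$, and write $J=J_j$. For $w\in\mathbb R^q$, let $\kappa(w,\cdot)$ be the conditional prior of $\Theta$ given
$$\varphi_j(G_\Theta)=\varphi_j(G)+(J^\top J)^{-1/2}w.$$
Outside the range of the chart, let it be any fixed law. Put
$$\nu_a=\int\kappa(w,\cdot)\,\mathcal N(a,I)(dw),\qquad Z=(J^\top J)^{-1/2}J^\top z\sim\mathcal N(0,I_q).$$
The data do not change the conditional law of $\Theta$ given $G_\Theta$. So Lemma B.3 gives $\mathrm{TV}(\Pi_{G,z},\nu_Z)\to0$, uniformly over $G\in\mathcal F$ and $z\in\mathcal Z_T$. By Lemma 2.4, this convergence also holds in mean.

*Part (a).* Theorem 5.1(a) with $z=0$ provides $G$, depending only on $T$, with $e_k(\nu_0)\ge1-\frac k{K+1}-o(1)$. Since $\mathrm{TV}(\nu_Z,\nu_0)\le|Z|$,
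$$\mathcal R_k\ge\mathbb E\Big(1-\frac k{K+1}-|Z|\Big)_+>0.$$

*Part (b).* Fix $\varepsilon,\tau\in(0,1)$, take $L_0$ from Lemma B.4, and set
$$L=L_0/\varepsilon,\qquad R_1=R(\tau^2/L)^{2/\tau},\qquad L'=LR_1^{2d}.$$
Apply Proposition 3.3(a), with constant $L'$, to the mean posteriors $\mathbb E_z\Pi_{G_x,z}$. These are continuous in $x$ by dominated convergence, and satisfy (3.1) for large $T$ by Lemmas 2.4 and B.2. For large $T$ we obtain $G$ at which $\bar\nu=\mathbb E\nu_Z$ satisfies
$$\|\bar\nu\wedge L'\sigma_E\|\le\alpha:=\tfrac1{K+1}+2\varepsilon\qquad\text{for all }E.\tag{B.2}$$

*Step 1: disjoint cells.* For each ellipsoid $E$, the Hahn decomposition gives a set $S_E$ with $\bar\nu\le L\sigma_E$ on $S_E$ and the reverse inequality off it. In particular $\sigma_E(S_E^c)\le1/L$. Choose greedily at most $1/\tau$ ellipsoids $E_i$ such that
$$\bar\nu\Big(S_E\setminus\bigcup_iS_{E_i}\Big)\le\tau\qquad\text{for all }E.$$
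Say that $E$ *touches* $i$ if $\bar\nu(S_E\cap S_{E_i})\ge\tau^2$. This implies $\|\sigma_E\wedge\sigma_{E_i}\|\ge\tau^2/L$. Partition the indices by the equivalence relation generated by being touched by a common ellipsoid.

For equivalent $i,l$, Lemma A.2(ii) gives $E_l\subset R_1E_i$ and $E_i\subset R_1E_l$. The two ellipsoids thus have the same affine hull, and $\sigma_{E_l}\le R_1^{2d}\sigma_{R_1E_i}$. For each class $c$, define
$$\Gamma_c=\bigcup_{i\in c}\Big(S_{E_i}\setminus\bigcup_{l<i}S_{E_l}\Big).$$
These cells are disjoint. On $\Gamma_c$ we have $\bar\nu\le L'\sigma_{R_1E_i}$ for any $i\in c$, so (B.2) gives $\bar\nu(\Gamma_c)\le\alpha$.

An ellipsoid touches indices of at most one class. So each $S_E$ lies in at most one cell, apart from a set of $\bar\nu$-mass at most $\tau+\tau^{-1}\tau^2=2\tau$.

*Step 2: overlap with a mixture.* By Lemma B.4, each log-concave $g$ has an ellipsoid with $g(S_E^c)\le\varepsilon+L_0/L=2\varepsilon$. For a mixture $g$ of $k$ such laws, let $S$ be the union of the corresponding sets $S_E$. Then $\|\nu_Z\wedge g\|\le\nu_Z(S)+g(S^c)$. By Step 1 and the Cauchy–Schwarz inequality,
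$$1-e_k(\nu_Z)\le\sqrt k\Big(\sum_c\nu_Z(\Gamma_c)^2\Big)^{1/2}+\sqrt{2k\tau}\,\Big\|\frac{d\nu_Z}{d\bar\nu}\Big\|_{L^2(\bar\nu)}+2\varepsilon.\tag{B.3}$$

*Step 3: expectations.* The measure $\bar\nu$ is the image of $\mathcal N(0,2I)$ under $\kappa$. Jensen's inequality and a Gaussian integral give
$$\mathbb E\Big\|\frac{d\nu_Z}{d\bar\nu}\Big\|^2_{L^2(\bar\nu)}\le\mathbb E\Big\|\frac{d\mathcal N(Z,I)}{d\mathcal N(0,2I)}\Big\|^2_{L^2(\mathcal N(0,2I))}=2^q.$$

Let $w\mid Z\sim\mathcal N(Z,I)$. Then $w/\sqrt2$ and $Z$ are standard Gaussian vectors with correlation $1/\sqrt2$. For this correlation, Nelson's hypercontractive inequality [14] reads $\|\mathbb E[f(w)\mid Z]\|_2\le\|f(w)\|_{3/2}$. Taking $f=\kappa(\cdot,\Gamma_c)\in[0,1]$ gives
$$\sum_c\mathbb E\,\nu_Z(\Gamma_c)^2\le\sum_c\bar\nu(\Gamma_c)^{4/3}\le\alpha^{1/3}.$$
Taking expectations in (B.3), we obtain
$$\mathcal R_k\ge1-\sqrt k\,\alpha^{1/6}-2^{q/2}\sqrt{2k\tau}-2\varepsilon.$$
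Letting $\tau,\varepsilon\to0$ completes the proof. ∎
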